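# Batch List-Decodable Linear Regression with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear regression from batches of $n$ samples when only an $\alpha<1/2$ fraction of the batches are clean. Diakonikolas, Kane, Karmalkar, Liu and Pittas [DKKLP25] solve this task in time $d^{O(k)}$ with batches of size $O_k(\alpha^{-6/k})$ and error $O_k(\sigma\alpha^{-3/k}/\sqrt n)$. They require covariates with identity second moment and Sum-of-Squares (SoS) certificates for the moments of degree $4k$.

We remove the assumption on the second moment: it may be unknown, arbitrarily ill-conditioned, or singular. Our algorithm needs a certificate for fourth moments only. It takes $\tilde O_k(d^{2k}/\alpha)$ batches of size $O(k\alpha^{-1/k})$ and returns at most $2/\alpha$ vectors, one of which has prediction error $O(\sigma\sqrt{k/n}\,\alpha^{-1/(2k)})$. For this number of batches, the batch size is optimal up to a constant factor among Statistical Query (SQ) algorithms.

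For Gaussian covariates we determine the tradeoff for every batch size $n\ge2$. Let $k$ be the least integer with $\binom{n/2+k}{k}>1/\alpha$. Then $\tilde O_{n,\alpha}(d^{2k})$ batches suffice in polynomial time. Outside a discrete set of values of $\alpha$, an SQ lower bound matches the exponent $2k$ exactly.

## 1 Introduction

Data are often pooled from many contributors. Each supplies a few examples, and most contributors may be unreliable. Das, Jain, Kong and Sen [DJKS23] introduced the following model of this situation, which we state in the form used by [DKKLP25].

**Definition 1.1 (List-Decodable Linear Regression using Batches).** A clean sample is a pair $(X,y)\in\mathbb R^{d+1}$ with $y={\beta^*}^\top X+\xi$, where $X\sim\mathcal G$ and $\xi\sim\mathcal N(0,\sigma^2)$ are independent. The input consists of $m$ batches of $n$ pairs. Independently with probability $\alpha$, each batch is *clean*, meaning that it consists of i.i.d. clean samples. The other batches are arbitrary and may depend on the clean ones. Write $\Sigma=\mathbf E[XX^\top]$ and $\|u\|_\Sigma=(u^\top\Sigma u)^{1/2}$. The task is to output $O(1/\alpha)$ vectors, one of which makes $\|\hat\beta-\beta^*\|_\Sigma$ small.

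Without batches, algorithms for this problem take time $d^{\mathrm{poly}(1/\alpha)}$ [KKK19, RY20], and SQ algorithms cannot avoid this [DKPPS21]. With batches, [DJKS23] obtained polynomial time for $n=\tilde\Omega(\kappa^2/\alpha)$, where $\kappa$ is the condition number of $\Sigma$. Then [DKKLP25] lowered the batch size to any fixed power of $1/\alpha$, assuming $\Sigma=I$.

Both guarantees rely on knowing the geometry of the covariates in advance. With clean data one would estimate $\Sigma$ and change coordinates. Here the covariates come from the same unreliable contributors as the labels, so estimating $\Sigma$ is itself a list-decoding problem. This raises the following question.

> *Do small batches allow efficient list-decodable regression when nothing is known about the covariance, and if so, how small can they be?*

We show that they do, and we find the optimal batch size.

### 1.1 Our Results

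Our only distributional assumption concerns fourth moments. It is preserved by linear maps.

**Assumption 1.2.** The covariates have finite fourth moments. For a given $K\ge1$ and $k\in\mathbb Z_+$, the polynomial $K^k(v^\top\Sigma v)^{2k}-\big(\mathbf E(v^\top X)^4\big)^k$ is a sum of squares in $v$.

The case $k=1$ is the usual certifiable $L_4$–$L_2$ hypercontractivity, and it implies the assumption for every $k$. It holds with $K=O(1)$ for linear images of centered product distributions with bounded kurtosis, and for centered log-concave distributions [Sto26]. If $\Sigma=I$ and the degree-$4k$ moments are certifiably bounded by $Q$, as in [DKKLP25], then Assumption 1.2 holds with $K=16Q^{1/k}$ (Lemma A.1).

Throughout, $\alpha,\tau\in(0,1/2)$, $C$ is a large absolute constant, and
$$p=\binom{d+2k}{2k}\le(d+1)^{2k}.$$
The algorithms receive a crude bound $R\ge\max\{2,\|\Sigma\|_{\rm op},\|\beta^*\|_2,\sigma,1/\sigma\}$, which affects only their running time. No lower bound on the eigenvalues of $\Sigma$ is assumed.

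**Theorem 1.3 (Main Algorithmic Result).** Suppose that Assumption 1.2 holds and that
$$n\ge CKk\,\alpha^{-1/k},\qquad m\ge Cp\log(p/\tau)/\alpha .$$
There is an algorithm that, given $\alpha,k,K,R$ and the batches, runs in time $\mathrm{poly}(m,n,(2d)^k,\log R)$ and returns at most $2/\alpha$ vectors. With probability at least $1-\tau$, one of them satisfies
$$\|\hat\beta-\beta^*\|_\Sigma=O\Big(\sigma\sqrt{Kk/n}\;\alpha^{-1/(2k)}\Big).$$

Theorem 1.3 improves the main theorem of [DKKLP25] even in the setting of that paper, where $\Sigma=I$ and $\|\beta^*\|_2,\sigma\le R_0$. To apply it there, divide the labels by $R_0$. The table gives the comparison up to constant factors.

| | [DKKLP25] | Theorem 1.3 |
|---|---|---|
| Batch size | $k^2Q^{2/k}\alpha^{-6/k}$ | $kQ^{1/k}\alpha^{-1/k}$ |
| Error | $kQ^{1/k}\sigma\alpha^{-3/k}/\sqrt n$ | $\sqrt k\,Q^{1/(2k)}\sigma\alpha^{-1/(2k)}/\sqrt n$ |
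| Number of batches | $\tilde O\big(((kd)^{O(k)}/\alpha+\alpha^{-3})\log\frac{R_0}{\sigma}\big)$ | $p\log(p)/\alpha$ |
| Power of $d$ in that number | $8k$ (from the proof) | $2k$ |

For any choice of $k$, both theorems need $n=\Omega(\log(1/\alpha))$. For Gaussian covariates we can handle smaller batches. Define
$$\Phi(n,k)=\binom{n/2+k}{k}=\prod_{i=1}^k\Big(1+\frac n{2i}\Big).$$

**Theorem 1.4 (Gaussian Covariates).** Let $\mathcal G=\mathcal N(0,\Sigma)$ and $n\ge2$. Suppose that $\alpha\,\Phi(n,k)\ge1+\zeta$ for some $\zeta\in(0,1]$, and that $m\ge Cp\log(p/\tau)/(\alpha\zeta)^3$. There is an algorithm with running time $(md)^{\mathrm{poly}(k,1/\zeta,\log(1/\alpha))}\,\mathrm{poly}(n,\log R)$ that returns at most $(1+\zeta)/\alpha$ vectors. With probability at least $1-\tau$, one of them satisfies $\|\hat\beta-\beta^*\|_\Sigma\le\mathrm{poly}(k/\zeta)\,\sigma$.

An SQ algorithm queries the expectation of a $[-1,1]$-valued function of a whole batch, and the answer is correct up to a tolerance $T$. Simulating such a query takes about $T^{-2}$ batches.

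**Theorem 1.5 (SQ Lower Bound).** Fix $n\ge2$, $k\ge1$ and $\alpha$ with $\alpha\,\Phi(n,k-1)<1$. Fix also $\sigma\in(0,1]$ and $c\in(0,1)$. There is $\kappa=\kappa(n,k,\alpha)$ such that the following holds for all large $d$. Consider instances with $\mathcal G=\mathcal N(0,\Sigma)$, $I/\kappa\preceq\Sigma\preceq I$, $\|\beta^*\|_\Sigma=1$, and i.i.d. outlier batches. Suppose that an SQ algorithm with tolerance $d^{-k+c}$ achieves error at most $1/2$ with probability $2/3$ on all of them. Then its number of queries or its list size is $2^{d^{\Omega(1)}}$.

These theorems have three consequences.

1. **The batch size in Theorem 1.3 is optimal.** Let $k\le\frac12\ln(1/\alpha)$. Since $\Phi(n,k)\le(e(1+\frac n{2k}))^k$, every $n\le0.4\,k\alpha^{-1/k}$ has $\alpha\Phi(n,k)<1$. By Theorem 1.5, efficient SQ algorithms then need the equivalent of $d^{2k+2-o(1)}$ batches.

2. **The Gaussian exponent is exact.** Fix $n$ and $\alpha$ such that $1/\alpha$ is not one of the numbers $\Phi(n,k)$. The upper and lower bounds then have the same exponent, $2\min\{k:\Phi(n,k)>1/\alpha\}$. For $\alpha=0.01$ and $n=4,20,200$, it equals $26,6,2$ respectively.

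3. **Sub-logarithmic batches allow quasi-polynomial time.** Since $\Phi(n,k)\ge(1+k/n)^{n/2}$, Theorem 1.4 applies with $\zeta=1$ and $k=\lceil n(2/\alpha)^{2/n}\rceil$. For $n=\Theta(\log(1/\alpha)/\log\log(1/\alpha))$, this gives quasi-polynomial time and error $\sigma\,\mathrm{polylog}(1/\alpha)$. An informal discussion in [DKKLP25] suggested that batch sizes this small might require exponential time.

We do not claim that the error bounds are optimal. The lower bound uses the fact that $\Sigma$ is unknown and does not apply when $\Sigma=I$.

### 1.2 Technical Overview

**Prior Techniques.** The algorithms of [DJKS23, DKKLP25] work with the average gradient of a batch, whose mean is $\Sigma(\beta-\beta^*)$, and control it in Euclidean norm. Directions in which $\Sigma$ is small contribute little to this norm, even when they account for all of the prediction error.

**Following a Regularized Second Moment.** We instead estimate the second moment $A^*$ of $z=(X,y)$, multiplicatively in every direction. A $(1\pm\epsilon)$-approximation of $A^*$ gives a regressor with error $O(\epsilon\sigma)$. We track $A^*+\lambda I$ while $\lambda$ decreases slowly from a large value. Each step only has to improve a multiplicative approximation that is already available, so the condition number never enters.

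**Tests from Fourth Moments.** Split a batch into $2k-1$ blocks. Each block gives an unbiased estimate of $v^\top A^*v$. By independence, the product of the errors of $k$ distinct blocks has second moment $O(Kk/n)^k(v^\top A^*v)^{2k}$. This is the decay that one would otherwise obtain from moments of degree $4k$. The sum of the squares of these products also controls the median of the block estimates.

**Rounding in All Directions at Once.** We search for a subset of the batches and a matrix that pass these tests. The usual identifiability argument handles one direction $v$ at a time, but each rounded candidate may fail in a direction of its own. We multiply the inequality for each candidate's failing direction by the indicator variable that defines the candidate, and apply Cauchy–Schwarz across candidates. For Theorem 1.3 this has constant degree in the indicator variables, which keeps the running time polynomial in $m$.

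**The Gaussian Threshold.** For Gaussian data we use a Laguerre polynomial as the test. It minimizes $\mathbf E f^2$ under a $\chi^2_n$ law, among polynomials $f$ of degree at most $k$ with $f(0)=1$. The minimum is $1/\Phi(n,k)$. By duality, the same number is the mass that can be hidden near the origin of $\mathbb R^n$ without changing low moments. This is why the two bounds meet.

### 1.3 Related Work

**List-Decodable Estimation.** Efficient list-decodable mean estimation began with [CSV17]. We use the minimum-norm pseudo-expectation of [KKK19, RY20]. Conditioning on several points, and taking powers of an SoS inequality to reduce error, appear in [RY20, BK21, IK22]. Our pruning adapts the cross-candidate test of [DKKLP25] to matrices.

The closest work on unknown covariance is by Ivkov and Kothari [IK22], who also derive regression from multiplicative covariance estimation. They use no batches and assume certifiable anti-concentration and certifiable hypercontractivity of quadratics. Their running time is $d^{\mathrm{poly}(1/\alpha)}$ and their list size is $2^{\mathrm{poly}(1/\alpha)}$.

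**Unknown Covariance with Few Outliers.** When most samples are clean, certifiable hypercontractivity removes the dependence on the condition number [KKM18, BP21]. See [ABCS26] for the associated sample cost. The device of decreasing a ridge parameter comes from matrix sparsification [LMP13, KLMMS14].

**Lower Bounds.** Theorem 1.5 uses the hidden-direction method of [DKS17]. Conditioning on the labels and reweighting their marginal follow [DKS19, DKPPS21], and matching moments by duality follows [DKPPS21]. The quantity $1/\Phi$ is a value of a classical Christoffel function. Such functions also appear in the study of robust subspace recovery in [JV26].

**Organization.** Section 2 collects notation and standard facts. Section 3 presents the algorithm and proves Theorem 1.3. The appendices contain the sampling argument and the proofs of Theorems 1.4 and 1.5.

## 2 Preliminaries

**Notation.** For positive definite matrices $M,M'$, define the metric
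$$\mathrm{dist}(M,M')=\max_{v\ne0}\Big|\ln\frac{v^\top Mv}{v^\top M'v}\Big|.$$
We write $x\in e^{\pm r}x'$ for $e^{-r}x'\le x\le e^rx'$. For a clean sample $z=(X,y)$, let $A^*=\mathbf E[zz^\top]$ and $A_\lambda=A^*+\lambda I$. As is customary in this literature, we count arithmetic operations on reals and treat semidefinite programs as solved exactly in polynomial time.

**Sum-of-Squares Preliminaries.** We write $F\le_{\rm sos}F'$ if $F'-F$ is a sum of squares. Sums of squares are closed under sums, products and expectations.

**Fact 2.1.** Let $F$ and $F'$ be sums of squares.

1. If $F\le_{\rm sos}F'$, then $F^k\le_{\rm sos}F'^k$.
2. $F'^k+kF'^{k-1}(F-F')\le_{\rm sos}F^k$.
3. $(F+F')^k\le_{\rm sos}2^{k-1}(F^k+F'^k)$.

Part 1 follows by factoring $F'^k-F^k$. The difference in part 2 equals $(F-F')^2\sum_{i=0}^{k-2}(i+1)F'^iF^{k-2-i}$. Part 3 follows by applying part 2 twice at the midpoint $(F+F')/2$.

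**Fact 2.2 (Markov–Lukács, see [Sze75, §1.21]).** Let $g$ be a univariate polynomial of degree at most $2\ell+1$. If $g\ge0$ on $[c,c']$ with $c<c'$, then $g=(x-c)s_1+(c'-x)s_2$. If $g\ge0$ on $[0,\infty)$, then $g=s_1+xs_2$. In both cases $s_1,s_2$ are sums of squares of degree at most $2\ell$.

## 3 SoS Based Algorithm for Unknown Covariance

The algorithm maintains a list of matrices, one of which is close to $A_\lambda$. Subsection 3.1 improves the accuracy of the list, Subsection 3.2 shortens it, and Subsection 3.3 alternates the two steps while decreasing $\lambda$. Every step uses the same batches and relies on one deterministic condition.

**Definition 3.1 (Test System).** A test system of order $k$ assigns to each batch $b$ an efficiently computable function $t_b(v)\ge0$ and a polynomial $P_b(v,\mu)$, where $v\in\mathbb R^{d+1}$ and $\mu\in\mathbb R$. We require $P_b$ to be a sum of squares of polynomials that are homogeneous of degree $2k$ when $\mu$ is given degree $2$.

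Here $t_b(v)$ is the batch's estimate of $v^\top A^*v$, and $P_b(v,\mu)$ measures its disagreement with a proposed value $\mu$.

**Definition 3.2 (Good Set).** A set $G\subseteq[m]$ of size $N$ is $(\delta,r,\eta)$-good if:

- **(G1)** $\frac1N\sum_{b\in G}P_b(v,v^\top A^*v)\le_{\rm sos}\delta\,(v^\top A^*v)^{2k}$.
- **(G2)** For every $v$, all but at most $\eta N$ batches $b\in G$ satisfy $t_b(v)\in e^{\pm r}\,v^\top A^*v$. We call these batches $v$-typical.

The algorithm knows $N,\delta,r,\eta$ but not $G$. We write $a=N/m$.

For Theorem 1.3 we use the following *block tests*. Take $2k-1$ disjoint blocks of $n_0=\lfloor n/(2k-1)\rfloor\ge n/(4k)$ samples from batch $b$. Let $s_{b,i}(v)$ be the average of $(v^\top z)^2$ over block $i$, and set
$$t_b(v)=\operatorname{median}_i s_{b,i}(v),\qquad P_b(v,\mu)=\sum_{J\subseteq[2k-1],\,|J|=k}\ \prod_{i\in J}\big(\mu-s_{b,i}(v)\big)^2 .$$
For any $\mu$, at least $k$ block averages are at least as far from $\mu$ as the median is. Therefore
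$$P_b(v,\mu)\ge(\mu-t_b(v))^{2k}.\tag{1}$$
The parameters for the block tests are
$$\epsilon=\sqrt{\tfrac{1200Kk}{n}}\;\alpha^{-1/(2k)},\quad \delta=\alpha\epsilon^{2k},\quad r=72\epsilon,\quad\eta=\tfrac\alpha8,\quad N=\big\lceil\tfrac34\alpha m\big\rceil.\tag{2}$$
The lower bound on $n$ in Theorem 1.3 ensures that $r\le1/32$.

**Lemma 3.3 (Existence of a Good Set).** Under the hypotheses of Theorem 1.3, with probability at least $1-\tau$ there is a good set for the block tests with parameters (2).

The proof is in Appendix A.

### 3.1 Single Iteration: Refining an Estimate of $A_\lambda$

**Proposition 3.4.** Suppose that the block tests have a good set with parameters (2). There is a routine Refine that, given $\lambda>0$ and $M\succ0$, runs in time $\mathrm{poly}(m,n,(2d)^k)$ and returns at most $m$ positive definite matrices. If $\mathrm{dist}(M,A_\lambda)<16r$, then one of them is within distance $4r$ of $A_\lambda$.

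We describe Refine for any test system and any integers $j\ge1$ and $\ell\ge k$, because Appendix B uses it again. Proposition 3.4 takes $j=1$ and $\ell=k+1$.

The indeterminates are $w_1,\dots,w_m$ and the entries of a symmetric matrix $A$. Polynomials are reduced modulo $w_b^2=w_b$. Define
$$\Psi_0=1,\qquad\Psi_1=v^\top Av,$$
$$\Psi_2=v^\top(A+\lambda I-e^{-16r}M)v,\qquad\Psi_3=v^\top(e^{16r}M-A-\lambda I)v,$$
$$\Psi_4=\delta(v^\top Av)^{2k}-\frac1N\sum_{b=1}^mw_bP_b(v,v^\top Av).$$
A polynomial has *level* $(i,i')$ if its degree is at most $i$ in $w$ and at most $i'$ in $A$. We search for a linear functional $\tilde{\mathbf E}$ on the polynomials of level $(4j+1,\,2j\ell+2k)$ that minimizes $\sum_b(\tilde{\mathbf E}w_b)^2$ subject to:

- $\tilde{\mathbf E}1=1$ and $\sum_b\tilde{\mathbf E}w_b=N$.
- For a generic polynomial $f(w,A)$ of level $(2j,j\ell)$ and each $i$, the expression $\tilde{\mathbf E}[f^2\Psi_i]$ is a sum of squares in $v$ and the coefficients of $f$.

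This is a semidefinite program of size $m^{O(j)}(2d)^{O(j\ell)}$. If it is infeasible, Refine returns nothing.

For a tuple $S\in[m]^j$, put $w_S=\prod_{b\in S}w_b$. If $\tilde{\mathbf E}w_S>0$, put $\tilde{\mathbf E}_S[\,\cdot\,]=\tilde{\mathbf E}[w_S\,\cdot\,]/\tilde{\mathbf E}w_S$. For every such $S$, Refine returns the matrix $\tilde{\mathbf E}_S[A]+\lambda I$. The constraint on $\Psi_1$ makes it positive definite.

For the analysis, assume that $G$ is good and that $\mathrm{dist}(M,A_\lambda)<16r$. Call $v$ *normalized* if $v^\top Mv=1$. For a fixed normalized $v$, write $F\le_vF'$ if $F'-F$ is a finite sum of terms $f^2\Psi_i$. The level of this inequality is the level of the polynomials $f$ involved. At level $(2j,j\ell)$ it implies $\tilde{\mathbf E}F\le\tilde{\mathbf E}F'$. Such inequalities may be multiplied by squares, including $w_b$ and $1-w_b$. Set
$$\mu=v^\top Av,\qquad\mu^*=v^\top A^*v,\qquad I_v=\{u\ge0:\ e^{-16r}\le u+\lambda\|v\|_2^2\le e^{16r}\}.$$
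The interval $I_v$ has positive length and contains $\mu^*$, and its endpoints are determined by $\Psi_1,\Psi_2,\Psi_3$. Fact 2.2 therefore gives
$$g\ge0\text{ on }I_v\ \text{ and }\ \deg g\le2\ell'\quad\Longrightarrow\quad 0\le_vg(\mu)\text{ at level }(0,\ell').\tag{3}$$
In particular, $\tilde{\mathbf E}_S\,g(\mu)\ge0$ for such $g$ when $\deg g\le2j\ell$.

Let $W=\frac1N\sum_{b\in G}w_b$. The next lemma turns inequalities that hold in each direction separately into one candidate that is accurate in all directions.

**Lemma 3.5 (Simultaneous Rounding).** Let $\rho>0$. Suppose that for every normalized $v$ there is a polynomial $h_v(A)$ of degree at most $\ell$ such that $Wh_v^2\le_v\rho$ at level $(1,\ell)$. Then the program is feasible, and some $S\in G^j$ with $\tilde{\mathbf E}w_S>0$ satisfies
$$\tilde{\mathbf E}_S[h_v^j]\le(\rho/a)^{j/2}\qquad\text{for all normalized }v.$$

*Proof.* By (G1), evaluation at $(w,A)=(\mathbf 1_G,A^*)$ is feasible. Let $\bar w=\tilde{\mathbf E}w$ at the optimum. The feasible set is convex, so optimality gives $\langle\bar w,\mathbf 1_G\rangle\ge\|\bar w\|_2^2\ge N^2/m$. This says that $\tilde{\mathbf E}W\ge a$. Since $W$ is a sum of squares, Fact 2.1(2) with $F'=a$ gives
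$$\tilde{\mathbf E}[W^j]\ge a^j.\tag{4}$$
Next, multiply the hypothesis by the sum of squares $w_S\sum_{i<j}\rho^{j-1-i}(Wh_v^2)^i$. The result has level $(2j,j\ell)$. Hence, for every $S$ and every normalized $v$,
$$\tilde{\mathbf E}[w_SW^jh_v^{2j}]\le\rho^j\,\tilde{\mathbf E}w_S.\tag{5}$$

Suppose that the conclusion fails. For each $S\in G^j$ with $\tilde{\mathbf E}w_S>0$, choose a violating direction $v_S$ and put $h_S=h_{v_S}$. For the other $S\in G^j$, put $h_S=0$. Let $\operatorname{avg}_S$ denote the average over $G^j$, so that $\operatorname{avg}_Sw_S=W^j$. The polynomial $F=\operatorname{avg}_Sw_Sh_S^j$ then satisfies
$$\tilde{\mathbf E}F>(\rho/a)^{j/2}\,\tilde{\mathbf E}[W^j].$$
On the other hand,
$$W^j\operatorname{avg}_Sw_Sh_S^{2j}-F^2=\tfrac12\operatorname{avg}_{S,S'}\big(w_Sw_{S'}(h_S^j-h_{S'}^j)\big)^2 .$$
Together with (5), this gives
$$(\tilde{\mathbf E}F)^2\le\tilde{\mathbf E}[F^2]\le\operatorname{avg}_S\tilde{\mathbf E}[w_SW^jh_S^{2j}]\le\rho^j\,\tilde{\mathbf E}[W^j].$$
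The two bounds on $\tilde{\mathbf E}F$ imply $\tilde{\mathbf E}[W^j]<a^j$, contradicting (4). ∎

*Proof of Proposition 3.4.* Fix a normalized $v$ and omit it from $P_b$ and $t_b$. Since $16r\le1/2$, the interval $I_v$ lies in $[0,2]$ and has length at most $48r$. Let $k'\in\{k,k+1\}$ be even, and set
$$h(\mu)=\Big(\frac{\mu-\mu^*}{48r}\Big)^{k'}.$$
By (1) and the triangle inequality through $t_b$, the following holds on $I_v$ for every $b$:
$$h(\mu)^2\le\Big(\frac{\mu-\mu^*}{48r}\Big)^{2k}\le\frac{2^{2k-1}}{(48r)^{2k}}\big(P_b(\mu)+P_b(\mu^*)\big).$$
Apply (3) to the outer inequality, multiply by $w_b$, and average over $b\in G$. The two resulting sums are bounded using $\Psi_4$ and (G1) respectively:
$$\frac1N\sum_{b\in G}w_bP_b(\mu)\le_v\delta\mu^{2k}\le_v4^k\delta,\qquad\frac1N\sum_{b\in G}w_bP_b(\mu^*)\le_v\delta(\mu^*)^{2k}\le4^k\delta.$$
Thus $Wh^2\le_v\rho:=\delta/(12r)^{2k}$ at level $(1,k+1)$. By (2),
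$$\frac\rho a\le\frac43\Big(\frac{\epsilon}{12r}\Big)^{2k}\le576^{-2k}.$$

Lemma 3.5 now gives a single $b\in G$ with $\tilde{\mathbf E}_b\,h\le576^{-k}$ in every normalized direction. Let $\hat\mu=\tilde{\mathbf E}_b\,\mu\in I_v$. The polynomial $h$ is convex, so it lies above its tangent at $\hat\mu$, and (3) gives $h(\hat\mu)\le\tilde{\mathbf E}_b\,h$. As $k/k'\ge1/2$, we obtain
$$|\hat\mu-\mu^*|\le48r\cdot576^{-1/2}=2r.$$
Both $\hat\mu+\lambda\|v\|_2^2$ and $\mu^*+\lambda\|v\|_2^2$ are at least $1/2$, so their logarithms differ by at most $4r$. ∎

### 3.2 Pruning Routine

**Proposition 3.6 (Pruning Lemma).** Suppose that a test system has a $(\delta,r,\eta)$-good set and that $a>2\eta$. There is a polynomial-time routine Prune that, given $\lambda>0$ and a list $L$ of positive definite matrices, returns a sublist of size at most $1/(a-2\eta)$. If $L$ has an element within distance $4r$ of $A_\lambda$, then the sublist has an element within distance $14r$.

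Call $M,M'\in L$ *far* if $\mathrm{dist}(M,M')>10r$. For each unordered far pair, compute one direction $v$ that attains the distance. Batch $b$ *rejects $M$ against $M'$* if $t_b(v)+\lambda\|v\|_2^2\notin e^{\pm5r}\,v^\top Mv$. Every batch rejects at least one member of each far pair.

Call $M$ *plausible* if the following linear program in $u\in[0,1]^m$ is feasible:
$$\sum_bu_b=N,\qquad\sum_{b\text{ rejects }M\text{ against }M'}u_b\le\eta N\quad\text{for every }M'\in L\text{ far from }M.$$
Prune returns a maximal set of plausible candidates that are pairwise far.

*Proof of Proposition 3.6.* We first bound the list size. Let $u^{(1)},\dots,u^{(s)}$ be feasible weights for the returned candidates. Every batch rejects one of any two of these candidates, so $\langle u^{(i)},u^{(i')}\rangle\le2\eta N$ for $i\ne i'$. Hence
$$\frac{(sN)^2}{m}\le\Big\|\sum_iu^{(i)}\Big\|_2^2\le sN+2\eta Ns^2,$$
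which gives $s\le1/(a-2\eta)$.

For the error bound, let $M\in L$ be within $4r$ of $A_\lambda$. A $v$-typical batch has $t_b(v)+\lambda\|v\|_2^2\in e^{\pm r}v^\top A_\lambda v$, so it does not reject $M$ in direction $v$. By (G2), the weights $u=\mathbf 1_G$ show that $M$ is plausible. By maximality, some returned candidate is within $10r$ of $M$. ∎

### 3.3 Putting Things Together

**Algorithm 1.** Let $\bar r=\min\{r,1\}$.

1. Set $\lambda=3R^3/\bar r$ and $L=\{\lambda I\}$.
2. While $\lambda>\bar r^2/(2R^4)$:
   - Replace $\lambda$ by $e^{-r}\lambda$.
   - Run Refine$(\lambda,M)$ for each $M\in L$, and collect the outputs in $L'$.
   - Set $L=$ Prune$(\lambda,L')$.
3. For each $M\in L$, with blocks indexed by $X$ and $y$, output $M_{XX}^{-1}M_{Xy}$.

**Lemma 3.7.** Suppose that there is a $(\delta,r,\eta)$-good set and that $a>2\eta$. Suppose also that Refine returns a matrix within $4r$ of $A_\lambda$ whenever $\mathrm{dist}(M,A_\lambda)<16r$. Then Algorithm 1 stops after $O(\bar r^{-1}\log(R/\bar r))$ rounds and outputs at most $1/(a-2\eta)$ vectors. One of them satisfies
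$$\|\hat\beta-\beta^*\|_\Sigma\le3e^{14r}(e^{14r}-1)\,\sigma.$$

*Proof.* The number of rounds is immediate, and the list size follows from Proposition 3.6.

We claim that after each round, $L$ contains a matrix within $14r$ of $A_\lambda$. This holds initially, because $\|A^*\|_{\rm op}\le\|\Sigma\|_{\rm op}+\mathbf Ey^2\le3R^3$. Decreasing $\lambda$ moves $A_\lambda$ by at most $r$, so the distance becomes at most $15r$. Refine lowers it to $4r$, and Prune raises it to at most $14r$.

Let $M$ be such a matrix at the end, and let $\hat\beta$ be the corresponding output. Put $v^*=(-\beta^*,1)$ and $u=(\beta^*-\hat\beta,0)$. The definition of $\hat\beta$ gives $u^\top M(u+v^*)=0$, and $\mathbf E[X\xi]=0$ gives $u^\top A^*v^*=0$. The final $\lambda$ satisfies $\sqrt\lambda\|v^*\|_2\le\bar r\sigma$, so $\|v^*\|_{A_\lambda}\le\sqrt2\,\sigma$. Therefore
$$e^{-14r}\|u\|_{A_\lambda}^2\le u^\top Mu=-u^\top(M-A_\lambda)v^*-\lambda u^\top v^*\le\big(\sqrt2(e^{14r}-1)+r\big)\,\sigma\,\|u\|_{A_\lambda}.$$
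The lemma follows because $\|\hat\beta-\beta^*\|_\Sigma\le\|u\|_{A_\lambda}$. ∎

*Proof of Theorem 1.3.* Run Algorithm 1 with the block tests and condition on the event of Lemma 3.3. Proposition 3.4 supplies the hypothesis on Refine in Lemma 3.7. By (2), $a-2\eta\ge\alpha/2$, so the list has size at most $2/\alpha$. Since $r\le1/32$, the error is $O(r\sigma)=O(\epsilon\sigma)$. Since $r\ge n^{-1/2}$, there are $O(\sqrt n\log(nR))$ rounds, each taking time $\mathrm{poly}(m,n,(2d)^k)$. ∎

# Appendix

**Organization.** Appendix A relates Assumption 1.2 to the assumption of [DKKLP25] and proves Lemma 3.3. Appendix B proves Theorem 1.4, and Appendix C proves Theorem 1.5.

## A Certificates for the Clean Batches

**Lemma A.1.** Suppose that $\Sigma=I$, $Q\ge1$, and $\mathbf E(v^\top(X-\mathbf EX))^{4k}\le Q$ has a degree-$4k$ SoS proof from the axiom $\|v\|_2^2=1$. Then Assumption 1.2 holds with $K=16Q^{1/k}$.

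*Proof.* On the sphere, $Q$ minus the central moment equals $\sum_if_i^2$ with $\deg f_i\le2k$. Averaging over $\pm v$ replaces each $f_i^2$ by the sum of the squares of its even and odd parts. Homogenizing with powers of $\|v\|_2^2$ gives $\mathbf E(v^\top(X-\mathbf EX))^{4k}\le_{\rm sos}Q\|v\|_2^{4k}$.

Since $\|\mathbf EX\|_2\le1$, Fact 2.1 then gives $\mathbf E(v^\top X)^{4k}\le_{\rm sos}16^kQ\|v\|_2^{4k}$. Finally, take expectations in Fact 2.1(2) with $F=(v^\top X)^4$ and $F'=\mathbf EF$. This gives $(\mathbf E(v^\top X)^4)^k\le_{\rm sos}\mathbf E(v^\top X)^{4k}$. ∎

The next lemma passes from the population to the sample by a standard trimming argument.

**Lemma A.2.** Consider a test system in which $P_b$ is a fixed function of batch $b$. Suppose that a clean batch satisfies $\mathbf EP_b(v,v^\top A^*v)\le_{\rm sos}\delta'(v^\top A^*v)^{2k}$. Let $\gamma\in(0,1/8]$ and $m\ge C'p\log(p/\tau)/(\alpha\gamma^3)$, for a large absolute constant $C'$. With probability at least $1-\tau$, some set of $N=\lceil(1-2\gamma)\alpha m\rceil$ clean batches satisfies (G1) with $\delta=\frac{1+\gamma}{1-2\gamma}\delta'$.

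*Proof.* Let $[v]\in\mathbb R^p$ list the monomials of degree $2k$. The given squares yield $P_b(v,v^\top A^*v)=[v]^\top Y_b[v]$ with $Y_b\succeq0$. For a clean batch, $\bar Y=\mathbf EY_b$ is finite, because $\operatorname{tr}Y_b$ is at most a fixed multiple of the average of $P_b(v,v^\top A^*v)$ over the sphere. Almost surely $Y_b$ is supported on the range of $\bar Y$. On that range put $Y_b'=\bar Y^{-1/2}Y_b\bar Y^{-1/2}$.

Call a batch *retained* if it is clean and $\operatorname{tr}Y'_b\le p/\gamma$. By Markov's inequality, each batch is retained with probability at least $(1-\gamma)\alpha$. By the Chernoff bound, at least $N$ batches are retained, except with probability $\tau/2$.

The matrices $Y'_b\mathbf 1\{b\text{ retained}\}$ are independent and positive semidefinite, with norm at most $p/\gamma$ and mean at most $\alpha I$. By the matrix Chernoff bound [Tro12, Theorem 1.1], their sum is at most $(1+\gamma)\alpha mI$, except with probability $p\exp(-\gamma^3\alpha m/(3p))\le\tau/2$. Any set $G$ of $N$ retained batches then has $\frac1N\sum_{b\in G}Y_b\preceq\frac{1+\gamma}{1-2\gamma}\bar Y$, which gives (G1). ∎

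*Proof of Lemma 3.3.* Write $v=(v_X,v_y)$ and $u=v_X+v_y\beta^*$. Then $v^\top z=u^\top X+v_y\xi$ and $v^\top A^*v=u^\top\Sigma u+v_y^2\sigma^2$. We have $\mathbf E(v^\top z)^4\le_{\rm sos}8\big(\mathbf E(u^\top X)^4+3\sigma^4v_y^4\big)$. Fact 2.1 and Assumption 1.2 therefore give
$$\big(\mathbf E(v^\top z)^4\big)^k\le_{\rm sos}16^k\Big(K^k(u^\top\Sigma u)^{2k}+3^k(v_y^2\sigma^2)^{2k}\Big)\le_{\rm sos}(48K)^k(v^\top A^*v)^{2k}.$$
The polynomial $V(v)=\mathbf E\big((v^\top z)^2-v^\top A^*v\big)^2$ satisfies $0\le_{\rm sos}V\le_{\rm sos}\mathbf E(v^\top z)^4$. The blocks of a clean batch are independent, so
$$\mathbf EP_b(v,v^\top A^*v)=\binom{2k-1}k\Big(\frac{V(v)}{n_0}\Big)^k\le_{\rm sos}\Big(\frac{768Kk}n\Big)^k(v^\top A^*v)^{2k}.$$
Lemma A.2 with $\gamma=1/8$ gives (G1), because $\frac32(768Kk/n)^k\le(1200Kk/n)^k=\delta$.

For (G2), fix $v$ and let $\mu^*=v^\top A^*v$. By (1) and (G1),
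$$\frac1N\sum_{b\in G}(t_b(v)-\mu^*)^{2k}\le\alpha(\epsilon\mu^*)^{2k}.$$
If $\mu^*=0$, every $b\in G$ is therefore $v$-typical. Otherwise, an atypical batch has $|t_b(v)-\mu^*|\ge r\mu^*/2=36\epsilon\mu^*$. The fraction of such batches is at most $\alpha/36^{2k}\le\eta$. ∎

## B Gaussian Covariates and Small Batches

Let $\nu=n/2\ge1$, and let $U$ be half of a $\chi^2_n$ variable. We use standard properties of the Laguerre polynomials
$$L_k^{(\nu)}(u)=\sum_{i=0}^k\binom{k+\nu}{k-i}\frac{(-u)^i}{i!}$$
from [Sze75, §5.1]. The polynomials $L_i^{(\nu-1)}$ are orthogonal for the law of $U$. They satisfy $\mathbf E\,L_i^{(\nu-1)}(U)^2=L_i^{(\nu-1)}(0)$ and $\sum_{i\le k}L_i^{(\nu-1)}=L_k^{(\nu)}$. Hence $f(0)=\mathbf E[f(U)L_k^{(\nu)}(U)]$ whenever $\deg f\le k$, and so
$$\mathbf E\,L_k^{(\nu)}(U)^2=\Phi(n,k),\qquad f(0)^2\le\Phi(n,k)\,\mathbf Ef(U)^2.\tag{6}$$
The roots $u_1,\dots,u_k$ of $L_k^{(\nu)}$ are positive. Its coefficients give $\sum_iu_i=k(k+\nu)$ and $\sum_i1/u_i=k/(\nu+1)$. Thus the numbers $\theta_i=\nu/u_i$ satisfy $\sum_i\theta_i\le k$ and $\theta_i\ge1/(2k^2)$.

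We use the test system
$$t_b(v)=\frac1n\sum_{z\in b}(v^\top z)^2,\qquad P_b(v,\mu)=\prod_{i=1}^k\big(\mu-\theta_it_b(v)\big)^2,$$
with parameters
$$\gamma=\frac\zeta{100},\quad e^r=\frac{60k^2}\gamma,\quad\delta=\frac{1+\gamma}{(1-2\gamma)\Phi(n,k)},\quad\eta=\gamma\alpha,\quad N=\lceil(1-2\gamma)\alpha m\rceil.\tag{7}$$

**Lemma B.1.** Under the hypotheses of Theorem 1.4, a good set with parameters (7) exists with probability at least $1-\tau$.

*Proof.* Let $\mu^*=v^\top A^*v>0$. For a clean batch, $U=\nu t_b(v)/\mu^*$ is half of a $\chi_n^2$ variable, and $P_b(v,\mu^*)=(\mu^*)^{2k}L_k^{(\nu)}(U)^2/\Phi(n,k)^2$. By (6),
$$\mathbf EP_b(v,v^\top A^*v)=(v^\top A^*v)^{2k}/\Phi(n,k)$$
as polynomials. Lemma A.2 gives (G1) with probability $1-\tau/2$.

We have $1/\alpha\le\Phi(n,k)\le(ek)^\nu$. By the Chernoff bound for $\chi^2_n$, a clean batch is atypical for a fixed $v$ with probability at most $2e^{(1-r)\nu}\le\gamma\alpha/4$.

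This event is a union of two halfspaces in the batch's second moment matrix, so these events form a class of VC dimension $O(p)$. We apply the VC inequality and the Chernoff bound. With probability $1-\tau/2$, there are at most $2N$ clean batches, and for every $v$ at most a $\gamma\alpha/2$ fraction of them are atypical. This gives (G2). ∎

**Lemma B.2.** Let $t,\mu,\lambda'\ge0$ and $x=\mu+\lambda'$. If $x\notin e^{\pm r}(t+\lambda')$, then $\prod_i(\mu-\theta_it)^2\ge(1-\gamma)x^{2k}$.

*Proof.* Suppose that $x>e^r(t+\lambda')$. Then $\mu-\theta_it\ge x\big(1-e^{-r}(1+\theta_i)\big)\ge0$ for each $i$. The product of the squares is at least $(1-4ke^{-r})x^{2k}\ge(1-\gamma)x^{2k}$.

Suppose instead that $t+\lambda'>e^rx$. Then $t\ge(e^r-1)x\ge4k^2x$, so $\theta_it-\mu\ge x$ for each $i$. ∎

*Proof of Theorem 1.4.* Condition on the event of Lemma B.1. We choose $j$ and $\ell$ so that Refine satisfies the hypothesis of Lemma 3.7.

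*Two auxiliary polynomials.* By Jackson's theorem, a $B$-Lipschitz function on an interval of length $B'$ is uniformly within $\iota$ of a polynomial of degree $O(BB'/\iota)$. This yields polynomials $g$ and $H$ of degree $\mathrm{poly}(k,1/\gamma,\log(1/\alpha))$ such that:

- $1\le g(x)^2x^{2k}\le1+\gamma$ on $[e^{-16r},e^{16r}]$.
- $H$ maps $[e^{-32r},e^{32r}]$ into $[0,1]$. On that interval, $H\le\gamma\alpha$ inside $[e^{-2r},e^{2r}]$, and $H\ge1-\gamma$ outside $[e^{-3r},e^{3r}]$.

To obtain $g$, approximate $1/x$ to relative error $\gamma/(10k)$, take the $k$-th power, and rescale. To obtain $H$, let $s=\lceil\log_2(1/(\gamma\alpha))\rceil$. Take the piecewise linear function equal to $1/4$ inside $[e^{-2r},e^{2r}]$ and to $1-\gamma/(2s)$ outside $[e^{-3r},e^{3r}]$. Approximate it within $\gamma/(2s)$ and take the $s$-th power.

Set $\ell=\max\{\deg H,\ k+\deg g\}$ and $j=\lceil64r/\gamma\rceil$.

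*The inequality in one direction.* Let $\mathrm{dist}(M,A_\lambda)<16r$ and fix a normalized $v$. Put $\lambda'=\lambda\|v\|_2^2$, $x=\mu+\lambda'$, $x^*=\mu^*+\lambda'$ and $h=H(x/x^*)$. For every $v$-typical $b\in G$, we claim that on $I_v$,
$$h^2\le\gamma\alpha+\frac{g(x)^2P_b(v,\mu)}{1-\gamma}.$$
If $x\in e^{\pm2r}x^*$, the first term suffices. Otherwise $x\notin e^{\pm r}(t_b(v)+\lambda')$, and the second term is at least $1$ by Lemma B.2.

For atypical $b$ we use $h^2\le1$. Now apply (3), multiply by $w_b$, average over $G$, and use $0\le_vg(x)^2\Psi_4$. At level $(1,\ell)$ this gives
$$Wh^2\le_v2\gamma\alpha+\frac{\delta\,g(x)^2\mu^{2k}}{1-\gamma}\le_v\rho:=2\gamma\alpha+\frac{1+\gamma}{1-\gamma}\,\delta .$$
Since $\gamma\le1/100$ and $1/\Phi(n,k)\le\alpha/(1+100\gamma)\le(1-50\gamma)\alpha$, we have
$$\rho\le\big(2\gamma+(1+6\gamma)(1-50\gamma)\big)\alpha\le(1-42\gamma)\alpha\le(1-\gamma)^3a .$$

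*Rounding.* Let $\Theta=(h/(1-\gamma))^j$. Lemma 3.5 gives one tuple $S$ with $\tilde{\mathbf E}_S\Theta\le(1-\gamma)^{j/2}\le e^{-32r}$ in every normalized direction. On $I_v$ we have $\Theta\ge0$, and $\Theta\ge1$ whenever $x\notin e^{\pm3r}x^*$. Hence, on $I_v$,
$$e^{-3r}(1-\Theta)\,x^*\le x\le(e^{3r}+e^{32r}\Theta)\,x^*.$$
Applying $\tilde{\mathbf E}_S$ and using $r\ge1$ gives $\tilde{\mathbf E}_Sx\in e^{\pm4r}x^*$. Thus Refine returns a matrix within $4r$ of $A_\lambda$.

*Conclusion.* By Lemma 3.7, the list has size at most $1/((1-4\gamma)\alpha)\le(1+\zeta)/\alpha$. The error is at most $3e^{28r}\sigma=\mathrm{poly}(k/\zeta)\,\sigma$. There are $O(\log R)$ rounds, each taking time $m^{O(j)}(2d)^{O(j\ell)}\mathrm{poly}(n)$. ∎

## C The Statistical Query Lower Bound

Let $\phi=\mathcal N(0,I_n)$, and let $\mathcal V$ be the space of polynomials on $\mathbb R^n$ of degree at most $4k-1$. We view signed measures as linear functionals on $\mathcal V$. The norm of a functional is its largest absolute value on a monomial. Let $\mathsf e_0$ be the unit mass at the origin, and let $\alpha_1=1/\Phi(n,k-1)>\alpha$.

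**Lemma C.1.** For every $\iota>0$ there is a finitely supported nonnegative measure $\pi$ with $\|\phi-\alpha_1\mathsf e_0-\pi\|\le\iota$.

*Proof.* By conic duality in finite dimensions, it suffices to show that $\int f\,d\phi\ge\alpha_1f(0)$ for every nonnegative $f\in\mathcal V$. The rotational average of $f(g)$ has the form $\bar f(\|g\|_2^2/2)$, where $\bar f\ge0$ on $[0,\infty)$ and $\deg\bar f\le2k-1$. By Fact 2.2, $\bar f(u)=\sum_if_i(u)^2+u\,s(u)$, with $\deg f_i\le k-1$ and $s\ge0$. By (6),
$$\int f\,d\phi\ge\sum_i\mathbf Ef_i(U)^2\ge\alpha_1\sum_if_i(0)^2=\alpha_1f(0).\qquad∎$$

For a unit vector $v\in\mathbb R^d$ and a small $\varepsilon>0$, consider the clean model
$$\Sigma=I-(1-\varepsilon^2)vv^\top,\qquad\beta^*=v/\varepsilon.$$
It has $\|\beta^*\|_\Sigma=1$. Write a batch as $(\mathbf X,y)\in\mathbb R^{n\times d}\times\mathbb R^n$, and put $g=\mathbf Xv$. In a clean batch, $y$ has law $\psi=\mathcal N(0,(1+\sigma^2)I_n)$. Given $y$, the vector $g$ has law
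$$\mathcal C_y=\mathcal N\Big(\frac{\varepsilon y}{1+\sigma^2},\ \frac{\varepsilon^2\sigma^2}{1+\sigma^2}I_n\Big).$$
The part of $\mathbf X$ orthogonal to $v$ is standard Gaussian and independent of $(y,g)$.

**Lemma C.2.** There are $\varepsilon=\varepsilon(n,k,\alpha)\in(0,1/4]$ and a probability law $\mathcal J$ of $(y,g)$, with $y$-marginal $\psi_0$, such that:

1. $\mathcal J\ge\alpha\,\psi(dy)\,\mathcal C_y(dg)$.
2. For each $y$, the conditional law of $g$ agrees with $\phi$ on $\mathcal V$.
3. $\mathcal J$ has a square-integrable density $F(y,g)$ with respect to $\psi_0\times\phi$.

*Proof.* Integration against $\phi$ over the unit ball defines an inner product on $\mathcal V$. So every functional $\mathcal L$ on $\mathcal V$ is represented by a signed measure $f\phi$, where $f$ depends linearly on $\mathcal L$ and $\|f\|_\infty\le C_1\|\mathcal L\|$ for some $C_1=C_1(n,k)$.

Let $\theta=\alpha/\alpha_1<1$. Take $\pi$ from Lemma C.1, and let $\pi_\varepsilon=\pi*\mathcal N(0,\varepsilon^2I_n)$. Consider the functional
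$$\mathcal L_y=\theta\phi-\alpha\mathcal C_y-\theta\pi_\varepsilon=\theta(\phi-\alpha_1\mathsf e_0-\pi)+\alpha(\mathsf e_0-\mathcal C_y)+\theta(\pi-\pi_\varepsilon).$$
Its norm is at most $\iota+C_2\varepsilon(1+\|y\|_2)^{4k}$, where $C_2=C_2(n,k,\pi)$. Let $f_y\phi$ represent it, and set
$$\omega(y)=c_0+C_1\big(\iota+C_2\varepsilon(1+\|y\|_2)^{4k}\big).$$
Choose $\iota$ and then $\varepsilon$ small, uniformly over $\sigma\le1$. We can then choose $c_0\ge0$ so that $\mathbf E_\psi\,\omega=1-\theta$. Define
$$\mathcal J(dy,dg)=\psi(dy)\,\big[\alpha\mathcal C_y+\theta\pi_\varepsilon+(f_y+\omega(y))\phi\big](dg).$$
Since $|f_y|\le\omega(y)$, property 1 holds. On $\mathcal V$, the bracket equals $(\theta+\omega(y))\phi$. Hence $\mathcal J$ is a probability law with marginal $\psi_0=(\theta+\omega)\psi$, and property 2 holds.

For property 3, let $0<s\le1$. The density of $\mathcal N(u,s^2I_n)$ with respect to $\phi$ has squared $L^2(\phi)$ norm
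$$(s^2(2-s^2))^{-n/2}\exp\big(\|u\|_2^2/(2-s^2)\big).$$
So the density of the bracket has squared $L^2(\phi)$ norm $O\big(e^{\varepsilon^2\|y\|_2^2}+\omega(y)^2\big)$. This is $\psi$-integrable because $\varepsilon\le1/4$. Since $\theta+\omega\ge\theta>0$, property 3 follows. ∎

*Proof of Theorem 1.5.* Take $\kappa=\varepsilon^{-2}$. Let $D_0$ be the law of a batch in which $y\sim\psi_0$ and $\mathbf X$ is an independent standard Gaussian matrix. Let $D_v$ have density $F_v=F(y,\mathbf Xv)$ with respect to $D_0$. By property 1, $D_v$ is a mixture that gives weight $\alpha$ to the clean batch law for $v$. It is therefore a valid instance.

Let $\chi=\mathbf E_{D_0}(F_v-1)^2$, which is finite and independent of $d$. By property 2, the Hermite expansion of $F(y,\cdot)-1$ has no terms of degree below $4k$. Under $D_0$, the vectors $\mathbf Xv$ and $\mathbf Xv'$ are standard Gaussians with correlation $v^\top v'$. Hence
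$$\big|\mathbf E_{D_0}[(F_v-1)(F_{v'}-1)]\big|\le|v^\top v'|^{4k}\chi .$$

Let $c'=c/(4k)$. Hoeffding's inequality for random sign vectors gives a set $\mathcal S$ of $\lfloor\exp(d^{2c'}/4)\rfloor$ unit vectors with $|v^\top v'|\le d^{c'-1/2}$ for all distinct $v,v'\in\mathcal S$.

Let $T=d^{-k+c}$. Fix a query, and let $\mathcal S'$ consist of those $v\in\mathcal S$ for which its mean under $D_v$ exceeds its mean under $D_0$ by more than $T$. By Cauchy–Schwarz,
$$T^2|\mathcal S'|^2\le\mathbf E_{D_0}\Big(\sum_{v\in\mathcal S'}(F_v-1)\Big)^2\le\chi|\mathcal S'|+\chi\,d^{c-2k}|\mathcal S'|^2 .$$
For large $d$, this gives $|\mathcal S'|\le2\chi/T^2\le d^{2k}$. The same bound holds for deviations of the opposite sign.

Let the oracle answer with the mean under $D_0$ whenever that answer is valid, and fix the algorithm's coins. If the algorithm makes at most $q$ queries, it produces the same list $L$ for all but $2qd^{2k}$ vectors $v\in\mathcal S$.

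Finally, $\|\hat\beta-\beta^*\|_\Sigma\ge\|\varepsilon\hat\beta-v\|_2$, and distinct elements of $\mathcal S$ are more than $1$ apart. So each element of $L$ has error at most $1/2$ for at most one $v$. Averaging over the coins and over $v\in\mathcal S$, the success probability is at most $(2qd^{2k}+|L|)/|\mathcal S|$. This is below $2/3$ unless $q$ or $|L|$ is $2^{d^{\Omega(1)}}$. ∎
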